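# Balanced Action Selection Removes the Policy Variance of Asymptotically Linear Learning Methods

Claude

*Autonomous unpublished manuscript*

Abstract— **Expected Sarsa averages the next action out of the update target, but the sampled action still determines which updates follow. With function approximation, this leaves variance even in deterministic environments. We show that the policy's entire contribution to the asymptotic variance can be removed by changing how actions are drawn, without changing the update rule. The sampler needs the length of the run and, for complete removal, a possibly infinite-dimensional feature map. It applies to any estimator with an asymptotically linear expansion whose terms are bounded and whose covariances stabilize, also when the policy is being learned and no state is ever revisited. For averaged Sarsa, Expected Sarsa and other smooth one-step methods that converge to a stable point, a single sampler works in all sufficiently mixing environments on given standard Borel spaces. The remaining variance matches the local minimax bound for on-policy visitation frequencies. In finite deterministic environments, a greedy variant started near the stable point has error $O(1/t)$.**

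## I. Introduction

An on-policy reinforcement learning agent faces two sources of noise: the environment and its own action selection. Van Seijen, van Hasselt, Whiteson and Wiering [1] pointed out that the agent knows the distribution of the second and can use this knowledge. They analyzed Expected Sarsa [2], which replaces the value of the next action by its mean, and proved that its target has no more variance than that of Sarsa. In a deterministic environment its target has no variance at all.

However, an action also determines which states and actions are updated later. When these share parameters, that choice adds noise to the learned values, and Expected Sarsa does not remove it. Control variates can remove more [3], [4], [5], but they have to be built for the quantity being estimated. This raises the question of whether one mechanism can remove all policy variance, whatever the update rule.

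In this paper, we show that it can, at the level of asymptotic variance. The agent records how far the features of its past actions deviate from their means under the policy, and it tilts each new choice slightly against this deviation. We prove three things.

1) For every estimator with a bounded, asymptotically linear expansion and stable covariances, the tilt leaves the environment variance unchanged and shrinks the policy variance by an explicit amount. With rich enough features and a slowly increasing gain, the policy variance vanishes (Theorems 1 and 2).
2) Under smoothness, mixing and convergence assumptions, one sampler achieves this for the averaged iterates of all one-step methods, including Sarsa with nonlinear function approximation. No estimator does better at the same visitation frequencies (Theorems 3 and 4).
3) In finite deterministic environments, a greedy variant gives error $O(\alpha)$ near a stable point at learning rate $\alpha$, where ordinary Expected Sarsa can have error of order $\sqrt\alpha$ (Theorem 5).

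Tilting against past imbalance is an old idea in the design of clinical trials [6], [7]. Our rule is a smoothed, multi-action form of the self-balancing walk of Alweiss, Liu and Sawhney [8], which Dwivedi and Mackey extended to Hilbert spaces [9]. Balanced designs are known to act like ridge regression [10] and to make simple estimators efficient [11]. These results concern inputs that are fixed in advance or drawn independently. In reinforcement learning, each action affects later states and later policies, and an adversary who adapts the inputs can force an imbalance of order $\sqrt T$ in $T$ steps [12]. The main task of this paper is to handle such feedback.

Within reinforcement learning, Zhong et al. [13] favor under-sampled actions when evaluating a fixed policy, and analyze this for finite spaces. Related samplers have been used for policy gradient methods [14], [15]. On finite graphs whose transitions the sampler controls, rotor walks [16] and self-repellent walks [17] suppress sampling error, and [17] carries this over to stochastic approximation. To our knowledge, no earlier result removes the policy variance of a learning agent on general state spaces by action selection alone.

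## II. Background

All state, action and context spaces are standard Borel. A run has $T$ steps. Let $\mathcal G_t$ be the history just before action $a_t$ is chosen, and $\mathcal F_t$ the history just after. From $\mathcal G_t$, the learning method computes a distribution $\pi_t$ on the action space $\mathcal A$. A *context* $z_t\in\mathcal Z$, such as the latest transition, is also determined by $\mathcal G_t$. The response of the environment, given $\mathcal F_t$, does not depend on how $a_t$ was drawn.

Under *ordinary sampling*, $a_t$ is drawn from $\pi_t$. We write $\mathbb P$ and $\mathbb E$ for the resulting law and expectation. For a function $f(z,a)$, let

$$f_t^\circ(a)=f(z_t,a)-\int f(z_t,a')\,\pi_t(da').$$

Let $\hat\theta_T\in\mathbb R^d$ be any quantity computed from the run. We consider expansions

$$\sqrt T(\hat\theta_T-\theta^*)=\frac1{\sqrt T}\sum_{t=1}^T(e_t+p_t)+R_T. \tag{1}$$

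The *environment terms* $e_t$ are uniformly bounded and $\mathcal G_{t+1}$-measurable, with $\mathbb E[e_t\mid\mathcal F_t]=0$. The *policy terms* are $p_t=f_t^\circ(a_t)$ for a bounded measurable $f$. The agent does not know $f$. Section VI derives (1) for Sarsa and Expected Sarsa.

## III. Balanced Sampling

Fix a measurable feature map $\phi$ from $\mathcal Z\times\mathcal A$ to a separable Hilbert space $\mathcal H$, with $\|\phi\|\le1/2$. It need not be related to any features of the learning method. Fix a *gain* $M>0$, let $\lambda=T/M$, and define

$$v_t(a)=\phi_t^\circ(a),\qquad w_t=\sum_{j\le t}v_j(a_j),\qquad u_t=\frac{w_{t-1}}{\sqrt{\lambda^2+\|w_{t-1}\|^2}}.$$

Under *balanced sampling*, $a_t$ is drawn from

$$\tilde\pi_t(da)=\big(1-\langle u_t,v_t(a)\rangle\big)\,\pi_t(da). \tag{2}$$

This is a probability distribution because $\|u_t\|<1$, $\|v_t\|\le1$, and $v_t$ has mean zero under $\pi_t$. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for the resulting law and expectation. The learning method is the same function of the history as before. In particular, Expected Sarsa still uses its nominal policy in the target.

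**Algorithm 1** Balanced sampling

```
1: w ← 0, λ ← T/M
2: for each of the T steps do
3:   obtain the context z and the policy π from the learning method
4:   v(a) ← φ(z,a) − E_{b∼π} φ(z,b)
5:   draw a from π(a)·[1 − ⟨w,v(a)⟩ / sqrt(λ² + ‖w‖²)]
6:   w ← w + v(a)
7:   take action a and let the learning method update as usual
8: end for
```

With finitely many features and actions, the cost of a step is proportional to the product of their numbers.

We call $\phi$ *universal* if the functions $\langle k,\phi\rangle$, $k\in\mathcal H$, are dense in $L^2$ of every probability measure on $\mathcal Z\times\mathcal A$. Such a map always exists: take a countable algebra $B_1,B_2,\dots$ that generates the Borel sets, and let $\phi=(2^{-1-i/2}\mathbf 1_{B_i})_{i\ge1}$.

## IV. Convergence

In this section, we find the limiting distribution of $\hat\theta_T$ under balanced sampling. The first lemma lets us transfer facts about ordinary sampling without knowing anything about the learning method. Rerandomization [18] also has a bounded likelihood ratio, but it needs all inputs in advance.

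*Lemma 1:* For every environment and learning method, the following hold for $0\le j\le t\le T$:

1) every event $B$ determined by the first $t$ steps satisfies $\tilde{\mathbb P}(B)\le e^{Mt/(2T)}\,\mathbb P(B)$,
2) $\tilde{\mathbb E}\|w_t\|^2\le t$, and hence $\tilde{\mathbb E}\|u_{t+1}\|^2\le M^2/T$,
3) $\tilde{\mathbb E}\|w_t-w_j\|\le\sqrt{t-j}+(t-j)M/\sqrt T$.

*Proof:* Let $\Psi_i=\sqrt{\lambda^2+\|w_i\|^2}$. Concavity of the square root gives

$$\Psi_i\le\Psi_{i-1}+\langle u_i,v_i(a_i)\rangle+\frac1{2\lambda}.$$

The likelihood ratio of the first $t$ steps is therefore

$$\prod_{i\le t}\big(1-\langle u_i,v_i(a_i)\rangle\big)\le\exp\Big(\Psi_0-\Psi_t+\frac t{2\lambda}\Big)\le e^{Mt/(2T)}.$$

Let $\Gamma_i$ be the covariance operator of $\phi(z_i,\cdot)$ under $\pi_i$, so that $0\preceq\Gamma_i\preceq I$. By (2), $\tilde{\mathbb E}[v_i(a_i)\mid\mathcal G_i]=-\Gamma_iu_i$. Since $\langle w_{i-1},\Gamma_iu_i\rangle\ge0$, the mean of $\|w_i\|^2$ grows by at most one per step, which proves the second claim. Finally, $w_t-w_j$ is a martingale with second moment at most $t-j$, minus $\sum_{j<i\le t}\Gamma_iu_i$. This proves the third. ∎

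The second claim shows that the relative change in the action probabilities has root mean square at most $M/\sqrt T$.

We also use the martingale central limit theorem in the following form [19, Ch. 3].

*Lemma 2:* Suppose the entries of a triangular array of martingale differences are bounded by constants that tend to zero. If the conditional variances in each row have a sum that converges in probability to a constant $\sigma^2$, then the row sums converge in distribution to $N(0,\sigma^2)$.

To state when the covariances stabilize, let $\mu$ be a distribution on contexts, $\pi(\cdot\mid z)$ a policy, and $\Sigma_{\rm env}$ a matrix. Define

$$\Lambda_t=\Big(\mathrm{Cov}_{\pi_t}\big[(\phi,f)(z_t,\cdot)\big],\ \mathbb E[e_te_t^\top\mid\mathcal F_t]\Big),$$

$$\Lambda=\Big(\int\mathrm{Cov}_{\pi(\cdot\mid z)}\big[(\phi,f)(z,\cdot)\big]\,\mu(dz),\ \Sigma_{\rm env}\Big).$$

Using the Hilbert–Schmidt norm for these objects, let

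$$Z_T=\frac1T+\min\{1,\|R_T\|\}+\max_{n\le T}\Big\|\frac1T\sum_{t\le n}(\Lambda_t-\Lambda)\Big\|.$$

We call $\hat\theta_T$ *asymptotically linear* if $\varepsilon_T:=\mathbb EZ_T\to0$. This is a condition on ordinary sampling only. It says that the remainder in (1) vanishes and that the covariances obey a law of large numbers. By Lemma 2, it implies

$$\sqrt T(\hat\theta_T-\theta^*)\Rightarrow N(0,\Sigma_{\rm env}+\Sigma_{\rm pol}),\qquad \Sigma_{\rm pol}=\int\mathrm{Cov}_{\pi(\cdot\mid z)}[f(z,\cdot)]\,\mu(dz). \tag{3}$$

For $c\in\mathbb R^d$, let $f_c\in L^2(\mu\otimes\pi)$ be $c^\top f$ minus its conditional mean given $z$. For $k\in\mathcal H$, let $\Phi k$ be $\langle k,\phi\rangle$ centered in the same way, and put $K=\Phi\Phi^*$. Define $\Sigma_M$ by

$$c^\top\Sigma_Mc=\int_0^1\|e^{-M\omega K}f_c\|^2\,d\omega. \tag{4}$$

This is continuous and non-increasing in $M$, and $\Sigma_0=\Sigma_{\rm pol}$. Let $\Sigma_\infty$ be its limit.

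*Theorem 1:* Let the gains $M_T$ converge to $M_\infty\in[0,\infty]$, and assume one of the following:

1) $\hat\theta_T$ is asymptotically linear, and $M_T\le\log(1/\varepsilon_T)$ for large $T$,
2) there are $\delta_T\ge1/T$ with $(1+M_T)^9\delta_T\to0$ and $\tilde{\mathbb P}(Z_T>\delta_T)\to0$.

Then, under balanced sampling,

$$\sqrt T(\hat\theta_T-\theta^*)\Rightarrow N(0,\Sigma_{\rm env}+\Sigma_{M_\infty}).$$

*Proof:* The first assumption implies the second with $\delta_T=\varepsilon_T^{1/4}$. Indeed, Lemma 1 and Markov's inequality give $\tilde{\mathbb P}(Z_T>\delta_T)\le e^{M_T/2}\varepsilon_T^{3/4}\le\varepsilon_T^{1/4}$.

We therefore work under the second assumption and under $\tilde{\mathbb P}$. Write $M=M_T$, $\delta=\delta_T$ and $\chi=(1+M)^3\delta^{1/3}$, so that $\chi\to0$. By the Cramér–Wold device, we may fix $c$ and replace $e_t$, $p_t$ and $f$ by their inner products with $c$. The letter $C$ denotes constants that do not depend on $T$ or $M$.

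The terms $p_t$ are no longer martingale differences. The idea is to subtract a time-dependent linear function of the features, chosen so that the accumulated drift cancels.

*Step 1: constructing a martingale.* Let $b_t\in\mathcal H$ be the covariance of $\phi(z_t,\cdot)$ and $f(z_t,\cdot)$ under $\pi_t$. The entries of $\Lambda$ that correspond to $\Gamma_t$ and $b_t$ are $\Gamma=\Phi^*\Phi$ and $b=\Phi^*f_c$. For $\omega\in[0,1]$, define

$$k(\omega)=M\int_0^{1-\omega}e^{-M\omega'\Gamma}\,b\,d\omega'.$$

Then $\|k\|,\|k'\|\le CM$ and $\|k''\|\le CM^2$. Moreover,

$$k(1)=0,\qquad k'=-M(b-\Gamma k),\qquad f_c-\Phi k(\omega)=e^{-M(1-\omega)K}f_c, \tag{5}$$

where the last identity uses $\Phi\Gamma=K\Phi$. Put $k_t=k(t/T)$ and $y_t=p_t-\langle k_t,v_t(a_t)\rangle$. By (2),

$$m_t:=\tilde{\mathbb E}[y_t\mid\mathcal G_t]=-\langle u_t,\,b_t-\Gamma_tk_t\rangle.$$

Since $w_0=k_T=0$, summation by parts gives

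$$\sum_tp_t=\sum_t(y_t-m_t)+U,\qquad U=\sum_t\big(m_t-\langle k_t-k_{t-1},w_{t-1}\rangle\big). \tag{6}$$

*Step 2: bounding $U$.* We have $\|u_t-w_{t-1}/\lambda\|\le\|w_{t-1}\|^2/\lambda^2$. By (5), we also have $k_t-k_{t-1}=-(M/T)(b-\Gamma k_t)+O(M^2/T^2)$. Hence

$$U=-\frac MT\sum_t\big\langle w_{t-1},\,(b_t-b)-(\Gamma_t-\Gamma)k_t\big\rangle+U', \tag{7}$$

where $\tilde{\mathbb E}|U'|\le C(1+M)^3\le C\chi\sqrt T$ by Lemma 1.

Split the run into $J=\lceil\delta^{-2/3}\rceil$ consecutive blocks of length at most $2T/J$. In the sum in (7), replace $w_{t-1}$ and $k_t$ by their values at the start of the block. Within a block, $k_t$ varies by at most $CM/J$. By Lemma 1, the replacement changes $U$ by at most $C(1+M)^3\sqrt{T/J}$ in mean absolute value.

On the event $Z_T\le\delta$, the sum of $\Lambda_t-\Lambda$ over any block has norm at most $2\delta T$. On that event, the modified sum, with its factor $M/T$, is at most $C(1+M)^2\delta$ times the sum of $\|w\|$ over the block starts. This bound has mean at most $C(1+M)^2\delta J\sqrt T$. As $J^{-1/2}$ and $J\delta$ are both $O(\delta^{1/3})$, we obtain

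$$U/\sqrt T=O_P(\chi).$$

*Step 3: the conditional variances.* Since $|y_t|\le C(1+M)$, the variances of $y_t$ under $\tilde\pi_t$ and $\pi_t$ differ by at most $C(1+M)^2\|u_t\|$. By Lemma 1, the average of these differences is $O_P(\chi)$.

The variance under $\pi_t$ is the quadratic form of the first component of $\Lambda_t$ at $(-k_t,1)$. Using the same blocks, on the event $Z_T\le\delta$ we can replace $\Lambda_t$ by $\Lambda$ at an average cost of $C(1+M)^2(J^{-1}+J\delta)$. The quadratic form then equals $\|f_c-\Phi k_t\|^2$. By (5), its average is a Riemann sum for (4), with error $O(M/T)$. Thus

$$\frac1T\sum_t\tilde{\mathbb E}[(y_t-m_t)^2\mid\mathcal G_t]=c^\top\Sigma_Mc+O_P(\chi). \tag{8}$$

The environment responds in the same way under both laws. Hence the $e_t$ still have conditional mean zero, and their average conditional variance tends to $c^\top\Sigma_{\rm env}c$ because $Z_T\to0$ in probability. We apply Lemma 2 to the interleaved sequence $y_1-m_1,e_1,y_2-m_2,e_2,\dots$, divided by $\sqrt T$. Its entries are at most $C(1+M)/\sqrt T$, which tends to zero. Since $U/\sqrt T$ and $R_T$ vanish in probability, (1) and (6) give the result. ∎

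## V. Variance Analysis

Theorem 1 shows that balancing replaces $\Sigma_{\rm pol}$ by $\Sigma_M$ and adds no bias at the scale $T^{-1/2}$. We now determine how small $\Sigma_M$ is. The bound below has the ridge regression form known from offline experimental design [10].

*Theorem 2:* For every $\phi$, every $M>0$ and every $c$,

$$c^\top\Sigma_Mc\ \le\ \min_{k\in\mathcal H}\Big\{\|f_c-\Phi k\|^2+\frac{\|k\|^2}M\Big\}\ \le\ c^\top\Sigma_{\rm pol}\,c. \tag{9}$$

If $\phi$ is universal, then $\Sigma_\infty=0$. In that case, every asymptotically linear estimator has limiting distribution $N(0,\Sigma_{\rm env})$ under balanced sampling, provided $M_T\to\infty$ and $M_T\le\log(1/\varepsilon_T)$.

*Proof:* For $x>0$, the inequality $(1-x)/(1+x)\le e^{-2x}$ gives

$$\int_0^1e^{-2\omega x}\,d\omega=\frac{1-e^{-2x}}{2x}\le\frac1{1+x}.$$

By the spectral theorem, (4) is at most $\langle f_c,(I+MK)^{-1}f_c\rangle$. This equals the minimum in (9), which is attained at $k=M\Phi^*(I+MK)^{-1}f_c$. Taking $k=0$ gives the second inequality.

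Centering is an orthogonal projection. Therefore, if $\phi$ is universal, $f_c$ lies in the closure of the range of $\Phi$, and the minimum tends to zero as $M\to\infty$. The last claim follows from Theorem 1. ∎

Thus the sampler has the effect of a fitted control variate for every $f$ at once, although it fits none. Poorly chosen features cannot increase the asymptotic variance.

The proof of Theorem 1 also gives a rate. A martingale whose conditional variances sum to $O_P(\sigma_T^2)$ is $O_P(\sigma_T)$, by stopping and Chebyshev's inequality. Hence (6) and (8) imply

$$\frac1{\sqrt T}\sum_tc^\top p_t=O_P\Big((c^\top\Sigma_{M_T}c)^{1/2}+(1+M_T)^{3/2}\delta_T^{1/6}\Big). \tag{10}$$

## VI. Results and Discussion

We now apply the theory to temporal-difference control. We first treat general one-step methods, then show that the remaining variance is unavoidable, and finally consider deterministic environments.

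### A. *Sarsa and Expected Sarsa*

Consider a Markov decision process with pairs $x=(s,a)$ and outcomes $o=(r,s')$ drawn from $P(do\mid x)$. Episodic tasks are restarted, with a termination flag included in $o$. Take $z_{t+1}=(x_t,o_t)$, with $z_1$ arbitrary. A *one-step method* has the form

$$\theta_{t+1}=\theta_t+\alpha_t\,g_{\theta_t}(z_{t+1},a_{t+1}),\qquad \pi_{t+1}=\pi_{\theta_t}(\cdot\mid s_{t+1}).$$

For Sarsa with a differentiable approximator $Q_\theta$,

$$g_\theta(z,a')=\big(r+\gamma Q_\theta(s',a')-Q_\theta(x)\big)\nabla Q_\theta(x).$$

Expected Sarsa uses the mean of this expression under $\pi_\theta(\cdot\mid s')$. When $g$ does not depend on $a'$, we also allow $\pi_{t+1}=\pi_{\theta_{t+1}}(\cdot\mid s_{t+1})$, which is the order of operations in [1].

Let $P_\theta$ be the transition kernel on pairs under $\pi_\theta$, and let $h(\theta)$ be the long-run mean of $g_\theta$ under that policy. We use the following assumptions, where $\theta$ ranges over a neighborhood of a point $\theta^*$:

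1) $g_\theta$ is bounded, and both $g_\theta$ and $\pi_\theta(\cdot\mid s)$ are uniformly Lipschitz in $\theta$, the latter in total variation.
2) $P_{\theta^*}$ has a stationary distribution $\nu$. For every bounded measurable $\psi$, the Poisson equation $G-P_{\theta^*}G=\psi-\nu(\psi)$ has a bounded solution, unique up to a constant.
3) $h(\theta)=A(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$, where all eigenvalues of $A$ have negative real part.
4) $\alpha_t=\alpha_1t^{-\rho}$ with $1/2<\rho<1$, and $\theta_t\to\theta^*$ in probability under ordinary sampling.

Assumption 2 holds, for example, for finite irreducible chains and for uniformly ergodic chains.

Consider the linear map $(\zeta,G)\mapsto\zeta+G-P_\theta G$, where $\zeta$ is a constant and $G$ is bounded with $\nu(G)=0$. It is invertible at $\theta^*$ and Lipschitz in $\theta$ in operator norm. Hence its inverse exists and is Lipschitz near $\theta^*$. This gives bounded functions $G_\theta$, Lipschitz in $\theta$, such that $h(\theta)+G_\theta(x)-P_\theta G_\theta(x)$ is the mean of $g_\theta$ given $x$. Define

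$$F_\theta(z,a')=g_\theta(z,a')+G_\theta(s',a'),$$

$$N_\theta(z)=\int F_\theta(z,a')\,\pi_\theta(da'\mid s')-h(\theta)-G_\theta(x).$$

Then $N_\theta$ has mean zero given $x$. We use the expansion (1) with

$$e_t=-A^{-1}N_{\theta^*}(z_{t+1}),\qquad f=-A^{-1}F_{\theta^*},$$

$$\mu=\nu\otimes P,\qquad \pi=\pi_{\theta^*},\qquad \Sigma_{\rm env}=A^{-1}\mu(N_{\theta^*}N_{\theta^*}^\top)A^{-\top}.$$

Let $n=\lceil T^{1/4}\rceil$, let $\hat\theta_T$ be the average of $\theta_n,\dots,\theta_T$, and put $\beta=\min\{\rho-\tfrac12,\tfrac{1-\rho}2\}$.

*Theorem 3:* Under Assumptions 1–4, ordinary sampling gives the limit (3). Balanced sampling with a universal $\phi$ and $M_T=\log T$ gives

$$\sqrt T(\hat\theta_T-\theta^*)\Rightarrow N(0,\Sigma_{\rm env}).$$

The same holds for any $M_T\to\infty$ with $M_T=O(T^{\beta/20})$.

*Proof:* We verify the second assumption of Theorem 1 with $\delta_T=T^{-\beta/2}$, and then apply Theorem 2. The same argument with $u_t=0$ proves asymptotic linearity under ordinary sampling. We follow the standard Poisson equation and averaging arguments [20], [21], keeping track of the tilt.

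*Step 1: the recursion.* Let

$$D_{t+1}=N_{\theta_t}(z_{t+1})+(F_{\theta_t})^\circ_{t+1}(a_{t+1}).$$

While $\theta_t$ is near $\theta^*$, the definitions give

$$g_{\theta_t}(z_{t+1},a_{t+1})=h(\theta_t)+D_{t+1}+G_{\theta_t}(x_t)-G_{\theta_t}(x_{t+1})+O(\alpha_t). \tag{11}$$

The last term accounts for selecting the action after the update. Put $\xi_t=\theta_t-\theta^*+\alpha_tG_{\theta_t}(x_t)$. Since $\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$,

$$\xi_{t+1}=\xi_t+\alpha_t\big(A\xi_t+D_{t+1}+O(\|\xi_t\|^2+\alpha_t)\big). \tag{12}$$

Here $D_{t+1}$ is bounded, and its conditional mean given $\mathcal F_t$ is $O(\|u_{t+1}\|)$. By Lemma 1, $\tilde{\mathbb E}\|u_{t+1}\|^2\le M_T^2/T\le C\alpha_t$.

*Step 2: localization.* Let $|\xi|^2=\xi^\top B\xi$, where $B\succ0$ solves $A^\top B+BA=-I$. Fix a small $r_0>0$, and let $\tau$ be the first $t\ge n$ with $\|\theta_t-\theta^*\|>r_0$. For large $T$ and $n\le t<\tau$, (12) and Young's inequality give, for some $\kappa>0$,

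$$\tilde{\mathbb E}\big[|\xi_{t+1}|^2\mid\mathcal F_t\big]\le(1-\kappa\alpha_t)|\xi_t|^2+C\alpha_t\big(\alpha_t+\|u_{t+1}\|^2\big). \tag{13}$$

By Assumption 4, there are $r_T\to0$ with $\mathbb P(\|\theta_n-\theta^*\|>r_T)\to0$. Since $M_Tn/T\to0$, Lemma 1 gives the same under $\tilde{\mathbb P}$. Summing (13) up to $\tau\wedge T$ yields

$$\tilde{\mathbb E}\big[|\xi_{\tau\wedge T}|^2;\ \|\theta_n-\theta^*\|\le r_T\big]\le C\Big(r_T^2+\sum_{t\ge n}\alpha_t^2\Big)\to0.$$

As $|\xi_\tau|$ is bounded away from zero, $\tilde{\mathbb P}(\tau\le T)\to0$. Iterating (13) also gives

$$\tilde{\mathbb E}\big[|\xi_t|^2;\ \tau>t\big]\le C\alpha_t+Ce^{-\kappa\sum_{j=n}^{t-1}\alpha_j}\le C'\alpha_t\qquad(2n\le t\le T). \tag{14}$$

*Step 3: the remainder.* Divide (12) by $\alpha_t$ and sum over $2n\le t<T$. On the event $\tau>T$, (14) gives the following bounds in mean:

- The sum of $(\xi_{t+1}-\xi_t)/\alpha_t$ is $O(T^{\rho/2})$, by summation by parts.
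- The error terms in (12), and the differences between $\xi_t$ and $\theta_t-\theta^*$, sum to $O(T^{1-\rho})$.
- Replacing $N_{\theta_t},F_{\theta_t}$ by $N_{\theta^*},F_{\theta^*}$ in $D_{t+1}$ costs $O(T^{1-\rho})$. Each difference is $O(\|\theta_t-\theta^*\|)$, with conditional mean $O(\|\theta_t-\theta^*\|\,\|u_{t+1}\|)$. Stopped at $\tau$, their total drift and the second moment of their martingale part are thus both $O(\sum_t\alpha_t)$.

The omitted initial and final terms, and the normalization by $T-n+1$ in place of $T$, contribute $O(n)$. Dividing by $\sqrt T$ gives $\tilde{\mathbb E}[\|R_T\|;\tau>T]=O(T^{-\beta})$.

*Step 4: the covariances.* For $2n\le t<\tau$, both $\pi_{t+1}$ and $\tilde\pi_{t+1}$ are within

$$\Delta_t=C\big(\|\theta_t-\theta^*\|+\alpha_t+\|u_{t+1}\|\big)$$

of $\pi_{\theta^*}(\cdot\mid s_{t+1})$ in total variation. By (14), $\tilde{\mathbb E}[\Delta_t;\tau>t]\le C\sqrt{\alpha_t}$. Up to errors of this size, each component of $\Lambda_t$ is a fixed bounded Hilbert-valued function $\psi$ of $z_t$ or $z_{t+1}$. Its mean under $\mu$ is the corresponding component of $\Lambda$.

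Let $\bar\psi(x)$ be the mean of $\psi$ given $x$, so that $\psi(z_{t+1})-\bar\psi(x_t)$ is a martingale difference. The Poisson equation for $\bar\psi$ has a bounded Hilbert-valued solution $G$, obtained by applying the bounded scalar solution operator in each direction. Thus $\bar\psi(x_t)-\mu(\psi)$ is the sum of $G(x_t)-G(x_{t+1})$, a bounded martingale difference, and $O(\Delta_t)$. By Doob's inequality, the last term of $Z_T$ has mean $O(T^{-1/2}+T^{-\rho/2})$ on the event $\tau>T$.

Altogether, $\tilde{\mathbb E}[Z_T;\tau>T]=O(T^{-\beta})$, so $\tilde{\mathbb P}(Z_T>\delta_T)\to0$. Finally, $(1+M_T)^9\delta_T=O(T^{-\beta/20})$. ∎

**Discussion.** At a common limit $\theta^*$, Sarsa and Expected Sarsa have the same $A$, $G_\theta$ and $N_\theta$, and therefore the same $\Sigma_{\rm env}$. Up to terms that do not depend on $a'$, their functions $F_{\theta^*}$ are

$$G_{\theta^*}(s',a')+\gamma Q_{\theta^*}(s',a')\nabla Q_{\theta^*}(x)\qquad\text{and}\qquad G_{\theta^*}(s',a'),$$

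respectively. Expected Sarsa removes the effect of the action on the target. It keeps $G_{\theta^*}$, which is the effect of the action on all later updates. Balancing removes both. Hence balanced Sarsa is asymptotically at least as accurate as ordinary Expected Sarsa, and strictly more accurate in some direction whenever $G_{\theta^*}$ varies with the sampled action.

### B. *Environment Stochasticity*

Fix $c$ with $\sigma^2=c^\top\Sigma_{\rm env}c>0$. Let $\ell=-c^\top A^{-1}N_{\theta^*}$, so that $\mu(\ell^2)=\sigma^2$. For small $\eta$, consider the environments

$$P^\eta(do\mid x)=\big(1+\eta\,\ell(x,o)\big)P(do\mid x).$$

We use the local asymptotic minimax theorem [22, Theorem 3.11.5]. For a locally asymptotically normal one-parameter family with information $I$, and a target with derivative $D$, it bounds the local minimax normalized squared error below by $D^2/I$.

*Theorem 4:* Under Assumptions 1–3, the mean update in $P^\eta$ has a zero $\theta^*(\eta)=\theta^*+O(\eta)$. Consider any agent for which, at $\eta=0$, $T^{-1}\sum_t\psi(x_t)\to\nu(\psi)$ in probability for every bounded measurable $\psi$. Then every estimator $Y_T$ computed from its experience satisfies

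$$\sup_{L>0}\ \liminf_{T\to\infty}\ \sup_{|\eta|\le L/\sqrt T}T\,\mathbb E_\eta\big(Y_T-c^\top\theta^*(\eta)\big)^2\ \ge\ c^\top\Sigma_{\rm env}\,c.$$

*Proof:* Hold $\theta$ fixed, so that (11) has no error term, and take its long-run mean under $P^\eta$ and $\pi_\theta$. Only $h(\theta)$ and $N_\theta$ contribute. The mean of $N_\theta$ given $x$ is now $\eta\int\ell N_\theta\,P(do\mid x)$. The inverse of the Poisson map is Lipschitz in $(\theta,\eta)$, so the mean update is

$$h_\eta(\theta)=A(\theta-\theta^*)+\eta\,\mu(\ell N_{\theta^*})+O(\|\theta-\theta^*\|^2+\eta^2).$$

Brouwer's theorem, applied to $\theta\mapsto\theta-A^{-1}h_\eta(\theta)$ on a ball of radius $C|\eta|$ around $\theta^*$, gives a zero. Every such zero satisfies $c^\top\theta^*(\eta)=c^\top\theta^*+\eta\sigma^2+O(\eta^2)$.

The action probabilities of the agent cancel in the likelihood ratio. At $\eta=\zeta/\sqrt T$, its logarithm is

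$$\sum_t\log\big(1+\eta\,\ell(z_{t+1})\big)=\frac\zeta{\sqrt T}\sum_t\ell(z_{t+1})-\frac{\zeta^2\sigma^2}2+o_P(1).$$

By Lemma 2, $T^{-1/2}\sum_t\ell(z_{t+1})\Rightarrow N(0,\sigma^2)$. The family is thus locally asymptotically normal, with $I=D=\sigma^2$. ∎

**Discussion.** The variance in Theorem 3 equals this bound. An agent that keeps on-policy frequencies therefore cannot improve on balanced sampling in the local minimax sense, even by storing all its data or fitting a model.

### C. *Deterministic Environment*

If $o$ is a function of $x$, then $N_\theta=0$, and Theorem 3 gives error $o_P(T^{-1/2})$. If in addition every $f_c$ lies in the range of $\Phi$, take $M_T=T^{\beta/20}$. Then (9) and (10) improve the error to $O_P(T^{-1/2-\beta/120})$.

On finite spaces, a stronger rate follows from the rotor-walk idea [16], which is also related to balanced data ordering in optimization [23]. Let

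$$w_t(z,a)=\sum_{j\le t:\ z_j=z}\big(\mathbf 1\{a_j=a\}-\pi_j(a)\big).$$

*Greedy balancing* selects an action that minimizes $w_{t-1}(z_t,a)-\pi_t(a)$, which is an action that minimizes $\|w_t\|$.

*Theorem 5:* Let the environment be finite and deterministic, let Assumptions 1–3 hold, and let $\theta_1$ be sufficiently close to $\theta^*$. Under greedy balancing:

1) every sufficiently small constant learning rate $\alpha$ gives $\limsup_t\|\theta_t-\theta^*\|\le C\alpha$,
2) the rate $\alpha_t=L/(t+t_0)$, with $L$ and then $t_0$ sufficiently large, gives $\|\theta_t-\theta^*\|=O(1/t)$.

The constants may depend on the environment and the method.

*Proof:* For each $z$, the entries $w_t(z,\cdot)$ sum to zero. After $\pi_t$ is subtracted, the smallest entry is negative, so it stays below one when its action is selected. The other entries do not increase. Hence all entries lie in $[-|\mathcal A|,1]$.

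Since $N_\theta=0$, we have $D_{t+1}=\sum_{z,a}(w_{t+1}-w_t)(z,a)\,F_{\theta_t}(z,a)$. Define

$$\xi_t=\theta_t-\theta^*+\alpha_t\Big(G_{\theta_t}(x_t)-\sum_{z,a}w_t(z,a)F_{\theta_t}(z,a)\Big).$$

Substituting (11) gives (12) without the term $D_{t+1}$. Therefore, for some $\kappa,r_0>0$,

$$|\xi_{t+1}|\le(1-\kappa\alpha_t)|\xi_t|+C\alpha_t^2$$

as long as $|\xi_t|\le r_0$ and $\alpha_t$ is small. This ball is invariant once $C\alpha_1\le\kappa r_0$. Iterating gives the first claim, and gives the second when $L>\max\{1,1/\kappa\}$. ∎

**Discussion.** Ordinary Expected Sarsa does not have these rates. Take one state, two equally likely actions with rewards $\pm1$, a discount $\gamma<1$, and $Q_\theta\equiv\theta$. The update is $\theta\leftarrow\theta+\alpha(r-(1-\gamma)\theta)$. Each target is deterministic given the pair being updated, yet $\Sigma_{\rm pol}=(1-\gamma)^{-2}$, and the stationary variance is

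$$\frac{\alpha}{(1-\gamma)\big(2-\alpha(1-\gamma)\big)}.$$

A long-run error of $\epsilon$ thus needs a learning rate of order $\epsilon^2$ under ordinary sampling. Under greedy balancing, order $\epsilon$ suffices.

## VII. Conclusion

We asked how far an agent can exploit its knowledge of its own policy. For asymptotically linear methods, a vanishing tilt of the action probabilities removes the whole policy term from the limiting variance. For the averaged iterates of smooth, convergent one-step methods in sufficiently mixing environments, one sampler does this for all of them. Sarsa and Expected Sarsa then have the same limiting distribution at a common limit point, and its variance matches the lower bound for on-policy frequencies.

The results on general spaces are asymptotic and assume that the run length is known. Complete removal may need infinitely many features, while (4) and (9) quantify what a finite set achieves. We have not optimized the exponents or tested the sampler empirically.

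## References

[1] H. van Seijen, H. van Hasselt, S. Whiteson, and M. Wiering, "A theoretical and empirical analysis of Expected Sarsa," in *IEEE Symposium on Adaptive Dynamic Programming and Reinforcement Learning*, 2009, pp. 177–184.

[2] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*. MIT Press, 1998.

[3] N. Jiang and L. Li, "Doubly robust off-policy value evaluation for reinforcement learning," in *ICML*, 2016.

[4] K. De Asis and R. S. Sutton, "Per-decision multi-step temporal difference learning with control variates," in *UAI*, 2018.

[5] C.-A. Cheng, X. Yan, and B. Boots, "Trajectory-wise control variates for variance reduction in policy gradient methods," in *CoRL*, 2019.

[6] A. C. Atkinson, "Optimum biased coin designs for sequential clinical trials with prognostic factors," *Biometrika*, vol. 69, 1982.

[7] R. L. Smith, "Sequential treatment allocation using biased coin designs," *Journal of the Royal Statistical Society B*, vol. 46, 1984.

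[8] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," in *STOC*, 2021.

[9] R. Dwivedi and L. Mackey, "Kernel thinning," *Journal of Machine Learning Research*, vol. 25, 2024.

[10] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang, "Balancing covariates in randomized experiments with the Gram–Schmidt walk design," *Journal of the American Statistical Association*, vol. 119, 2024.

[11] Y. Bai, J. Liu, A. M. Shaikh, and M. Tabord-Meehan, "On the efficiency of finely stratified experiments," arXiv preprint, 2023.

[12] J. Spencer, "Balancing games," *Journal of Combinatorial Theory B*, vol. 23, 1977.

[13] R. Zhong, D. Zhang, L. Schäfer, S. V. Albrecht, and J. P. Hanna, "Robust on-policy sampling for data-efficient policy evaluation in reinforcement learning," in *NeurIPS*, 2022.

[14] N. E. Corrado and J. P. Hanna, "On-policy policy gradient reinforcement learning without on-policy sampling," arXiv preprint, 2023.

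[15] S. M. R. Arnold, P. L'Ecuyer, L. Chen, Y.-F. Chen, and F. Sha, "Policy learning and evaluation with randomized quasi-Monte Carlo," in *AISTATS*, 2022.

[16] A. E. Holroyd and J. Propp, "Rotor walks and Markov chains," in *Algorithmic Probability and Combinatorics*. American Mathematical Society, 2010.

[17] J. Hu, V. Doshi, and D. Y. Eun, "Accelerating distributed stochastic optimization via self-repellent random walks," in *ICLR*, 2024.

[18] K. L. Morgan and D. B. Rubin, "Rerandomization to improve covariate balance in experiments," *Annals of Statistics*, vol. 40, 2012.

[19] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[20] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[21] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, 1992.

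[22] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[23] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *NeurIPS*, 2022.
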